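# On the Cost of a Nonlinear Objective in Barrier Methods: A Doubly Exponential Gap at Curved Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

One extra variable makes the objective of a nonlinear program linear and leaves the central path unchanged. We show that it can change the number of Newton steps by two exponentials. Consider a solution that satisfies the standard nondegeneracy conditions and is not a vertex. Suppose that the objective is strongly convex, that each active constraint is affine or has a strongly convex boundary, and that at least one is of the second kind. Let a small barrier parameter be divided by a large factor $\kappa$. From some well-centered points, Newton's method for the new barrier function then needs $\Omega(\kappa)$ steps to recenter, however its nonnegative feasible step lengths are chosen. Once the objective is made linear, $O(\log\log\kappa)$ steps suffice from every well-centered point, with step lengths given by a formula that involves no problem data. The first order is exact for convex quadratically constrained quadratic programs, and the second cannot be lowered for linear objectives in general. The same formula makes primal affine scaling converge two-step superlinearly, from well-centered points near the solution, on strictly complementary semidefinite programs with bounded solution sets.

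## 1 Introduction

Our subject is the problem

$$\min f(x)\quad\text{subject to}\quad c(x)\ge 0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ infinitely differentiable, and its barrier function

$$P(x;\mu)=f(x)+\mu B(x),\qquad B(x)=-\sum_{i=1}^m\ln c_i(x). \tag{2}$$

The minimizers $x(\mu)$ form the central path. Given an approximation to $x(\mu)$, the classical method [2] picks $\mu_+<\mu$ and applies Newton's method, with some choice of step lengths, to $P(\cdot\,;\mu_+)$. The same can be done for the equivalent problem

$$\min t\quad\text{subject to}\quad c(x)\ge0,\quad t-f(x)\ge 0, \tag{3}$$

whose objective is linear and whose central path is $(x(\mu),f(x(\mu))+\mu)$.

M. H. Wright [9] showed that the first Newton step after the reduction is often infeasible. Jarre and S. J. Wright [3] proved that, for a linear objective, its direction is nevertheless asymptotically exact. S. J. Wright [10] then obtained superlinear convergence for a linear objective and a suitably controlled sequence of barrier parameters. These results do not count the steps needed after an arbitrarily large reduction. For self-concordant problems there is the upper bound $O(m\mu/\mu_+)$ (see [6] and [1, Section 11.5]), but it is the same for (1) and (3). It thus remains to decide whether the linear objective saves only a few initial steps or changes the cost of the whole minimization.

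We prove that it changes the cost. Suppose that the solution is nondegenerate and not a vertex, that $f$ is strongly convex there, and that the active constraints are affine or curved, with at least one curved. Section 2 makes these terms precise. For small $\mu$, the number of Newton steps needed to approach $x(\mu_+)$ obeys the following bounds.

| Starting point | Form (1), any step lengths | Form (3), explicit step lengths |
|---|---|---|
| worst well-centered point | more than $\gamma\mu/\mu_+$ | at most $3+13\ln(1+\ln(\mu/\mu_+))$ |
| $x(\mu)$ itself | more than $\gamma\mu^2/\mu_+$, generically | at most $3+13\ln(\ln\mu_+/\ln\mu)$ |

Here $\gamma>0$ is independent of $\mu$ and $\mu_+$, and the lower bounds are asserted when they are at least 1. The first row holds for *every* problem in the class, including the projection of an exterior point onto a disk.

The upper bounds use an idea of Tsuchiya and Monteiro [8], who alternated long steps with steps of about one half to make affine scaling superlinear for linear programming. Curved boundaries are a known obstacle to that method: Muramatsu [5] showed that it can converge to a nonoptimal point of a nondegenerate semidefinite program. Our lower bounds quantify a related jamming effect. Our upper bounds show how to avoid it, and they also cover semidefinite programs, where the superlinear methods of [4, 7] use separate centering directions.

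- **Example:** The following informal calculation shows the mechanism. Take
$$\min\ x_1+\tfrac12x_2^2\quad\text{subject to}\quad s=x_1-\tfrac12x_2^2\ge0,$$
for which $x(\mu)=(\mu,0)$. Start with $s=\mu$ and with $x_2$ a small multiple of $\sqrt\mu$. A Newton step of length $\alpha$ changes $x_2$ by $\Delta=-2\alpha x_2s/(s+\mu_+)$, and the new slack is
$$s+\alpha s(1-s/\mu_+)-\tfrac12\Delta^2 .$$
While $s\gg\mu_+$, feasibility forces $\alpha<\mu_+/(s-\mu_+)$, so $x_2$ hardly moves. Once $s=O(\mu_+)$, a step gains at most $O(\mu_+|\Delta|/|x_2|)$ in slack and loses $\Delta^2/2$. The average step therefore has $|\Delta|=O(\mu_+/|x_2|)$, and halving $x_2$ takes on the order of $\mu/\mu_+$ steps.

  In the form (3), with both slacks equal to $\mu$, we have instead $\Delta=-\alpha(\mu/\mu_+)x_2$. The step that roughly halves the slacks now halves $x_2$ as well.

Throughout, $\|\cdot\|$ is the Euclidean norm. The letter $C$ and the symbols $O$ and $\Theta$ stand for constants that depend on the problem but not on the barrier parameters or the iterates. The value of $C$ may change from line to line.

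## 2 Assumptions and Basic Facts

Our first assumption is the one made in [3].

**Assumption A.** The point $x^*$ satisfies the first-order conditions for (1), with active constraints $c_1,\dots,c_q$, where $q\ge1$. Their gradients at $x^*$ are linearly independent, and their multipliers $\lambda_1^*,\dots,\lambda_q^*$ are positive. The matrix $W=\nabla^2f(x^*)-\sum_{i\le q}\lambda_i^*\nabla^2c_i(x^*)$ is positive definite on the subspace orthogonal to these gradients.

We translate so that $x^*=0$ and write

$$a_i=\nabla c_i,\qquad A=[a_1,\dots,a_q],\qquad g=\nabla f(0)=A(0)\lambda^*,\qquad R=-\sum_{i>q}\ln c_i .$$

The columns of $Z$ form an orthonormal basis for the null space of $A(0)^T$. The solution is a *vertex* if $q=n$.

We use the following standard consequences of Assumption A; see [2] and [3, Section 3]. The path $x(\mu)$ is smooth up to $\mu=0$, with $x(0)=0$ and $\mu/c_i(x(\mu))=\lambda_i^*+O(\mu)$ for $i\le q$. It gives the only stationary point of $P(\cdot\,;\mu)$ near $0$ at which these ratios are near $\lambda^*$. Moreover, the map $(x,\pi)\mapsto(\nabla f-A\pi,c_1,\dots,c_q)$ has a nonsingular Jacobian at $(0,\lambda^*)$. Near that point, therefore,

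$$\|x\|\le C\Big(\|\nabla f(x)-A(x)\pi\|+\sum_{i\le q}|c_i(x)|\Big). \tag{4}$$

Distance from the path is measured in the usual local norm:

$$d(x;\mu)^2=\mu^{-1}(x-x(\mu))^T\,\nabla^2P(x(\mu);\mu)\,(x-x(\mu)). \tag{5}$$

A strictly feasible $x$ is *$\delta$-centered for $\mu$* if $d(x;\mu)\le\delta$. The Hessian in (5) equals $W+O(\mu)+\sum_{i\le q}\mu c_i^{-2}a_ia_i^T$, and $W+CAA^T$ is positive definite near $0$ for large $C$. Hence

$$d(x;\mu)=\Theta\left(\frac{\|x-x(\mu)\|}{\sqrt\mu}+\frac{\|A(x(\mu))^T(x-x(\mu))\|}{\mu}\right). \tag{6}$$

In particular,

$$d(x;\mu)\le1\quad\Longrightarrow\quad\|x\|\le C\sqrt\mu. \tag{7}$$

The search directions that we consider are solutions $p$ of

$$\big(G+\mu_+\nabla^2B(x)\big)p=-\nabla P(x;\mu_+), \tag{8}$$

where $G$ is symmetric. The Newton direction corresponds to $G=\nabla^2f(x)$. A step from $x$ to $x+\alpha p$ is *admissible* if $\alpha\ge0$ and the segment between these points is strictly feasible. We require neither $\alpha\le1$ nor a decrease in $P$. A *run* is a sequence $x_0,x_1,\dots$ generated by admissible steps with $\mu_+$ fixed, and we write $v_j=x_{j+1}-x_j$.

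For $i\le q$ put

$$\lambda_i=\frac{\mu_+}{c_i(x)},\qquad \pi_i=\lambda_i\Big(1-\frac{a_i^Tp}{c_i}\Big),\qquad L=G+\mu_+\nabla^2R-\sum_{i\le q}\lambda_i\nabla^2c_i .$$

Then (8) becomes

$$Lp+\nabla f+\mu_+\nabla R=A\pi,\qquad a_i^Tp=c_i\Big(1-\frac{\pi_i}{\lambda_i}\Big). \tag{9}$$

Since $A$ has full column rank and $\nabla f=A\lambda^*+O(\|x\|)$, we have near $0$

$$\|\pi-\lambda^*\|\le C(\|Lp\|+\|x\|+\mu_+). \tag{10}$$

Call an active constraint *curved* if $v^T\nabla^2c_i(0)v<0$ for all $v\ne0$ with $a_i(0)^Tv=0$. Every strongly concave $c_i$ is curved. The next assumption is needed only for the lower bounds.

**Assumption B.** Each active constraint is affine or curved, and at least one is curved.

We denote by $s(x)$ the smallest value of $c_i(x)$ among the curved constraints. For such a constraint, $\frac12\nabla^2c_i(0)-Ca_i(0)a_i(0)^T$ is negative definite for large $C$. Taylor's theorem therefore gives $\gamma_0>0$ such that

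$$c_i(x+v)\le c_i(x)+a_i(x)^Tv+\tfrac12|a_i(x)^Tv|-2\gamma_0\|v\|^2 \tag{11}$$

whenever $x$ and $x+v$ lie in a small ball about $0$. The ball is chosen so that $C|a_i(x)^Tv|\le\frac12$.

## 3 Behavior of the Newton Steps for a Strongly Convex Objective

Assumptions A and B are in force in this section. We fix $\omega\in(0,1]$ and suppose that $\|G\|\le1/\omega$ in (8). Bounds on $G$ are used only at points in a fixed neighborhood of $0$, and constants may depend on $\omega$.

We first show that progress is slow inside a boundary layer $s(x)\le M\mu_+$. We then show that a run cannot get much closer to the solution before it enters that layer. The first lemma says that directions in the layer are almost tangent to the boundary.

**Lemma 3.1** *For each $M\ge1$ there are $C_M$ and $r_M>0$ with the following property. Suppose that $x$ is strictly feasible, that $\sqrt{\mu_+}\le\|x\|\le r_M$, and that $c_i(x)=s(x)\le M\mu_+$ for a curved constraint $i$. Then every solution of (8) satisfies*

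$$|a_i(x)^Tp|\le C_M\frac{\mu_+}{\|x\|}\|p\|. \tag{12}$$

*Proof.* Constants in this proof may depend on $M$. The number $\ell=\lambda_i$ is at least $1/M$ and is the largest $\lambda_j$ among the curved constraints. Hence $\|L\|\le C\ell$. We claim that $\|x\|\le C\ell\|p\|$.

To prove the claim we may assume that $\ell\|p\|\le\|x\|$. Then (10) gives $\|\pi-\lambda^*\|\le C\|x\|$, so $\pi_j\ge\lambda_j^*/2$ for all $j\le q$ if $r_M$ is small. For each such $j$, either $c_j\le4\mu_+/\lambda_j^*$ or $\pi_j/\lambda_j\ge2$. In the second case (9) gives $c_j\le|a_j^Tp|$. Thus $c_j\le C(\mu_+ +\|p\|)$ in both cases. From (4) and (9) we obtain $\|x\|\le C(\ell\|p\|+\mu_+)$. Since $\mu_+\le r_M\|x\|$, the claim follows for small $r_M$.

In all cases (10) gives $|\pi_i|\le C(1+\ell\|p\|)$. Consequently

$$|a_i^Tp|=\frac{\mu_+}{\ell}\Big|1-\frac{\pi_i}{\ell}\Big|\le C\mu_+\Big(\frac1\ell+\|p\|\Big),$$

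and the claim yields (12). ∎

A step along the boundary uses up slack, and (12) limits how fast slack can be regained.

**Lemma 3.2** *For each $M\ge1$ there are $\gamma_1,r_1>0$ such that every run with $s(x_0)\le M\mu_+$ and $r=\|x_0\|\le r_1$ satisfies*

$$\|x_k-x_0\|<r/2\qquad\text{for all }k\le\gamma_1r^2/\mu_+ .$$

*Proof.* Take $\gamma_1\le1/4$, and suppose that the conclusion first fails at an index $k\le\gamma_1r^2/\mu_+$. Since $k\ge1$, we have $\sqrt{\mu_+}\le r/2$. Shorten the last step so that $\|x_k-x_0\|=r/2$. Then $r/2\le\|x_j\|\le3r/2$ for $j\le k$.

If $j<k$ and $s(x_j)\le(M+1)\mu_+$, we can apply (11) and Lemma 3.1 to the constraint that attains $s(x_j)$. This gives

$$s(x_{j+1})\le s(x_j)+C\frac{\mu_+}{r}\|v_j\|-2\gamma_0\|v_j\|^2\le s(x_j)+C_1\frac{\mu_+^2}{r^2}-\gamma_0\|v_j\|^2, \tag{13}$$

with $C_1$ independent of $\gamma_1$. If $\gamma_1\le1/C_1$, induction shows that $s(x_j)\le(M+1)\mu_+$ for all $j\le k$. Summing (13) and using $s(x_k)>0$, we get $\gamma_0\sum_{j<k}\|v_j\|^2\le(M+1)\mu_+$. By the Cauchy–Schwarz inequality,

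$$\frac{r^2}{4}\le k\sum_{j<k}\|v_j\|^2\le\frac{\gamma_1(M+1)}{\gamma_0}\,r^2 .$$

This is false for small $\gamma_1$. ∎

So far the objective could have been linear. Its curvature enters through the condition

$$\omega I\preceq G\preceq\omega^{-1}I. \tag{14}$$

We write $G_j$ for the matrix used at $x_j$.

**Lemma 3.3** *There is a constant $K$ such that, for each $\epsilon\in(0,1]$, there are $M\ge1$ and $r_2>0$ with the following property. Let $\mu_+\le r=\|x_0\|\le r_2$. If a run satisfies (14) and $s(x_j)>M\mu_+$ for all $j<k$, then*

$$\sum_{j<k}\|v_j\|\le Kg^Tx_0+\epsilon r,\qquad\Big\|\sum_{j<k}Z^TG_jv_j\Big\|\le\epsilon r. \tag{15}$$

*Proof.* Constants in this proof do not depend on $M$ or $\epsilon$. Consider a point $x$ with $s(x)>M\mu_+$, and put $\zeta=\|x\|+\mu_+$. We take $M$ large and $\zeta$ small.

*Step 1: the direction.* We have $L-G=O(\zeta+1/M)$, so $L\succeq(\omega/2)I$. With $h_i=a_i^Tp/c_i$,

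$$\pi_i\,a_i^Tp=\mu_+h_i(1-h_i)\le\mu_+/4 .$$

Multiplying the first equation of (9) by $p^T$ therefore gives $\frac\omega2\|p\|^2+g^Tp\le C\zeta(1+\|p\|)$. It follows that $\|p\|\le C$, that $\|\pi\|\le C$ by (10), and that

$$\tfrac\omega2\|p\|^2\le-g^Tp+C\zeta. \tag{16}$$

Both $Z^TA(x)$ and $Z^T\nabla f(x)$ are $O(\|x\|)$, so (9) also gives

$$\|Z^TLp\|\le C\zeta,\qquad\|Z^TGp\|\le C\zeta+C\|p\|/M. \tag{17}$$

By (10), there is a constant $\eta>0$ such that $\|p\|\le\eta$ implies $\pi_i\ge\lambda_i^*/2$ for all $i\le q$. We claim that, for some constant $K>0$,

$$\|p\|\le-Kg^Tp+C\zeta. \tag{18}$$

If $\|p\|>\eta$, then (16) gives $-g^Tp\ge\|p\|/C-C\zeta$. If $\|p\|\le\eta$, then (9) gives $a_i^Tp\le c_i\le C\zeta$ for all $i\le q$. Since $g=A\lambda^*+O(\zeta)$ and $\lambda^*>0$, we get $-g^Tp\ge\|A^Tp\|/C-C\zeta$. The matrix with block rows $A^T$ and $Z^TL$ has a uniformly bounded inverse, so $\|p\|\le C(\|A^Tp\|+\zeta)$ by (17). Again $-g^Tp\ge\|p\|/C-C\zeta$, which proves (18).

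*Step 2: the step length.* Fix a curved constraint $i$. Let $v=\alpha p$ be an admissible step within the ball where (11) holds, and put $\lambda_i'=\mu_+/c_i(x+v)$. We claim that

$$\alpha\le\frac{8}{\lambda_i^*}(\lambda_i'-\lambda_i)+C\|v\|\qquad\text{and}\qquad\alpha\le\frac CM+C\|v\|. \tag{19}$$

Suppose first that $\|p\|\le\eta$. Because $\lambda_i<1/M$, we have $\pi_i-\lambda_i\ge\lambda_i^*/4$. By (9) and (11),

$$0<c_i(x+v)\le c_i(x)\Big(1-\alpha\frac{\pi_i-\lambda_i}{2\lambda_i}\Big).$$

Hence $\alpha\le8/(M\lambda_i^*)$. Taking reciprocals, we also get $\lambda_i'\ge\lambda_i+\alpha\lambda_i^*/8$.

Suppose next that $\|p\|>\eta$, so that $\alpha\le\|v\|/\eta$. Now (11) gives $c_i(x+v)\le c_i(x)(1+2\alpha|\pi_i-\lambda_i|/\lambda_i)$. Hence $\lambda_i'\ge\lambda_i-2\alpha|\pi_i-\lambda_i|\ge\lambda_i-C\|v\|$. This proves (19) in both cases.

*Step 3: summation.* Assume for the moment that $x_0,\dots,x_k$ lie in the closed ball of radius $(K\|g\|+3)r$ about $0$. Put $\Lambda=\sum_{j<k}\|v_j\|$ and $T=\sum_{j<k}\alpha_j$. Apply the first inequality of (19) to all steps but the last, and the second to the last. Since $\lambda_i<1/M$ at $x_{k-1}$, we obtain

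$$T\le C/M+C\Lambda .$$

Feasibility gives $g^Tx_k=\sum_{i\le q}\lambda_i^*c_i(x_k)+O(r^2)\ge-Cr^2$. Multiplying (18) by $\alpha_j$ and summing, we find

$$\Lambda\le Kg^Tx_0+Cr^2+CrT.$$

For small $r$ these two inequalities imply $\Lambda\le Cr$ and $T\le C(r+1/M)$. Together with (17), they give

$$\Lambda\le Kg^Tx_0+C(r+1/M)r,\qquad\sum_{j<k}\|Z^TG_jv_j\|\le C(r+1/M)r .$$

Thus (15) holds for large $M$ and small $r_2$.

If the run left the ball, we could cut it off where it first meets the bounding sphere. The shortened run would satisfy (15), so its endpoint would have norm at most $(K\|g\|+2)r$, a contradiction. ∎

We can now state the lower bound.

**Theorem 3.4** *Let Assumptions A and B hold, let $q<n$, and let $\nabla^2f(x^*)$ be positive definite. For each $\delta\in(0,1]$ there is $\gamma>0$ such that the following statements hold for all sufficiently small $\mu$.*

*(i) There is a point $x_0$, $\delta$-centered for $\mu$, such that for every $\mu_+\in(0,\gamma\mu]$, every run of Newton steps from $x_0$ needs more than $\gamma\mu/\mu_+$ steps to reach a point that is 1-centered for $\mu_+$.*

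*(ii) If $Z^T\nabla^2f(x^*)x'(0)\ne0$ and $\mu_+\in(0,\gamma\mu^2]$, then every run of Newton steps from $x(\mu)$ needs more than $\gamma\mu^2/\mu_+$ steps to reach such a point.*

*Statement (i) also holds, with no condition on $\nabla^2 f(x^*)$ beyond Assumption A, for runs that use arbitrary matrices $G_j$ satisfying (14).*

*Proof.* Near $0$, Newton's method satisfies (14) for a suitable $\omega$. In each case we put $r=\|x_0\|$, take $M$ from Lemma 3.3, and let $k_1\le\infty$ be the first index with $s(x_{k_1})\le M\mu_+$.

For (i), let $x_0=x(\mu)+\epsilon_0\sqrt\mu\,v$, where $v$ is a unit vector with $A(x(\mu))^Tv=0$. Then $c_i(x_0)=c_i(x(\mu))+O(\epsilon_0^2\mu)$ for $i\le q$. By (6), the point $x_0$ is $\delta$-centered for a small fixed $\epsilon_0>0$. We have $r=\Theta(\sqrt\mu)$ and $g^Tx_0=O(\mu)$. Lemma 3.3 with $\epsilon=1/4$ gives $\|x_k-x_0\|\le r/2$ for $k\le k_1$.

For (ii), write $G_*=\nabla^2f(0)$. Since $x_0=\mu x'(0)+O(\mu^2)$, we have $r=\Theta(\mu)$ and $\|Z^TG_*x_0\|\ge3\epsilon r$ for a fixed $\epsilon\in(0,1]$. For $k\le k_1$, Lemma 3.3 shows that the run up to $x_k$ has length $O(r)$. Thus $G_j=G_*+O(r)$ along it, and $\|Z^TG_*(x_k-x_0)\|\le\epsilon r+O(r^2)$. It follows that $\|Z^TG_*x_k\|\ge\epsilon r$.

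In both cases $r/C\le\|x_k\|\le Cr$ for $k\le k_1$. If $k_1$ is finite, apply Lemma 3.2 at $x_{k_1}$. We obtain $\gamma_2>0$ such that $\|x_k\|\ge\gamma_2r$ for all $k\le\gamma_2r^2/\mu_+$. By (7), none of these points is 1-centered for $\mu_+$ when $\mu_+/r^2$ is below a fixed threshold. ∎

The condition in (ii) is generic. Differentiating the equations of the central path shows that $x'(0)$ is the unique solution of

$$a_i(0)^Tx'(0)=1/\lambda_i^*\quad(i\le q),\qquad Z^T\big(Wx'(0)+\nabla R(0)\big)=0.$$

The condition is therefore open. If it fails, add to the Hessian of one curved constraint an arbitrarily small symmetric matrix $E$ with $Z^TEx'(0)\neq0$. This changes $x'(0)$ by a nonzero vector in the range of $Z$. The condition then holds, because $Z^TG_*Z$ is nonsingular.

The order in (i) is exact when $f$ is a strongly convex quadratic and the $c_i$ are concave quadratics. In that case $P(\cdot\,;\mu_+)/\mu_+$ is self-concordant. At a point $x_0$ that is $\frac12$-centered for $\mu$, this function exceeds its minimum by at most

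$$\frac{P(x_0;\mu)-P(x(\mu);\mu)}{\mu}+\frac{f(x_0)-f(x^*)}{\mu_+}=O(\mu/\mu_+).$$

For a self-concordant function with initial gap $\Delta$, damped Newton's method attains any fixed accuracy in $O(1+\Delta)$ steps [6], [1, Section 9.6]. Hence $O(\mu/\mu_+)$ steps suffice.

## 4 Behavior of the Newton Steps for a Linear Objective

Now let $f(x)=g^Tx$. The upper bound rests on a scaling property of the barrier that holds well beyond Assumption A. In this section $B$ may be any smooth function on the set of strictly feasible points.

**Assumption C.** After an affine change of variables and a shift of $f$, vectors split into blocks $\xi=(u,y,z)$, of which the last two may be absent, and $g=(g_u,0,0)$. Put $D_\tau\xi=(\tau^2u,\tau y,z)$. There are $\nu>0$, a point $\bar\xi=(\bar u,0,0)$, and a smooth function $\beta$ on a neighborhood of $(0,\bar\xi)$ such that, when $\tau\ne0$, the point $D_\tau\xi$ is strictly feasible and

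$$\beta(\tau,\xi)=B(D_\tau\xi)+\nu\ln\tau^2. \tag{20}$$

For some functions $\phi$ and $\psi$, the limit $\beta_0=\beta(0,\cdot)$ satisfies

$$\nabla\beta_0(\bar\xi)=-g,\qquad\nabla^2\beta_0(\bar\xi)\succ0,\qquad\beta_0(u,0,z)=\phi(u)+\psi(z). \tag{21}$$

Here $u$ is normal to the boundary, $y$ runs along its curved directions, and $z$ runs along the solution set.

**Proposition 4.1** *Assumption C holds in each of the following cases.*

*(a) Problem (1) has a linear objective and satisfies Assumption A. More generally, linear independence may be replaced by the existence of $v$ with $A(0)^Tv>0$, provided that some multiplier vector is positive and the condition on $W$ holds for every multiplier vector.*

*(b) The problem is to minimize $g^Tx$, with $g\neq0$, subject to $X(x)=X_0+\sum_i x_iX_i\succeq0$, where the symmetric matrices $X_1,\dots,X_n$ are linearly independent. It is strictly feasible, its solution set is bounded, and it has a strictly complementary primal-dual solution. The barrier is $B(x)=-\ln\det X(x)-w^Tx$, for any fixed $w$.*

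*Proof.* For (a), take $u$ in the range of $A(0)$, take $y$ in the null space of $A(0)^T$, and set $\nu=q$. For $i\le q$, Taylor's theorem shows that $c_i(\tau^2u+\tau y)/\tau^2$ extends smoothly to $\tau=0$. Thus

$$\beta_0(u,y)=R(0)-\sum_{i\le q}\ln\big(a_i(0)^Tu+\tfrac12y^T\nabla^2c_i(0)y\big).$$

Up to a constant, $g^Tu+\beta_0(u,0)$ equals $\sum_i(\lambda_i^*a_i(0)^Tu-\ln a_i(0)^Tu)$. This function has a nonempty domain, compact level sets and a positive definite Hessian. Let $\bar u$ be its minimizer. The numbers $\bar\lambda_i=1/a_i(0)^T\bar u$ form a multiplier vector. At $\bar\xi$, the $y$-gradient and the mixed second derivatives of $\beta_0$ vanish. The $yy$ block is the restriction of $-\sum_i\bar\lambda_i\nabla^2c_i(0)$, which is positive definite by hypothesis.

For (b) we use a block scaling familiar from studies of the semidefinite central path, such as [4]. Choose an orthonormal basis in which the strictly complementary dual solution is $\operatorname{diag}(0,S)$, with $S\succ0$ of order $\nu$. Partition $X$ accordingly. The objective exceeds its optimal value by $\operatorname{tr}(SX_{22}(x))$. The solution set is $\{X_{22}=0,\ X_{12}=0,\ X_{11}\succeq0\}$. It is compact and contains a point with $X_{11}\succ0$. Place the origin at a minimizer of $-\ln\det X_{11}-w^Tx$ on this set.

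The maps $X_{22}$ and $X_{12}$ are now linear. Let $z$ range over their common kernel, $y$ over a complement of that kernel in $\ker X_{22}$, and $u$ over a complement of $\ker X_{22}$. Then (20) holds with

$$\beta(\tau,\xi)=-\ln\det\begin{bmatrix}X_{11}(D_\tau\xi)&\tau X_{12}(u)+X_{12}(y)\\ \tau X_{12}(u)^T+X_{12}(y)^T&X_{22}(u)\end{bmatrix}-w^TD_\tau\xi .$$

Let $\bar u$ minimize $\operatorname{tr}(SX_{22}(u))-\ln\det X_{22}(u)$. It exists because the problem is strictly feasible, $S\succ0$, and $X_{22}$ is injective in $u$. At $\tau=0$ the displayed matrix is an injective affine function of $\xi$, so $\nabla^2\beta_0\succ0$. For $y=0$ it is block diagonal, which gives the splitting in (21) and $\nabla_y\beta_0=0$. The gradient conditions in $u$ and $z$ hold by the choices of $\bar u$ and of the origin. ∎

Under Assumption C, the implicit function theorem gives a local minimizer $\xi(\tau)=\bar\xi+O(\tau)$ of $g^T\xi+\beta(\tau,\xi)$. The central path is $x(\sigma)=D_{\sqrt\sigma}\,\xi(\sqrt\sigma)$. Under Assumption A this is the path of Section 2, by the uniqueness stated there. We keep definition (5). Since $\nabla^2_\xi\beta$ is bounded and uniformly positive definite near $(0,\bar\xi)$,

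$$d(D_{\sqrt\sigma}\xi;\sigma)=\Theta\big(\|\xi-\xi(\sqrt\sigma)\|\big). \tag{22}$$

To define the step lengths, we attach to each iterate a *level* $\sigma>\mu_+$. A step from level $\sigma$ to a positive level $\sigma'\in[\mu_+,\sigma]$ is

$$x'=x-\nabla^2B(x)^{-1}\Big(\frac\theta\sigma\,g+\alpha\nabla B(x)\Big),\qquad\theta=\frac{\sigma-\sigma'}{\sigma-\mu_+},\qquad\alpha=\frac{\mu_+}{\sigma}\,\theta. \tag{23}$$

For $\mu_+>0$, this is exactly a Newton step of length $\alpha$ for $P(\cdot\,;\mu_+)$. The levels affect only its length. The choice $\sigma=\mu$, $\sigma'=\mu_+$ gives the length $\mu_+/\mu$ found in [3]. For $\mu_+=0$, formula (23) is a primal affine scaling step. In either case the ratio $\rho=\sigma'/\sigma$ satisfies

$$\rho=1+\alpha-\theta,\qquad0\le\alpha\le\rho,\qquad0\le1-\theta\le\rho .$$

We describe a point $x$ at level $\sigma$ by its scaled coordinates $\xi=D_{\sqrt\sigma}^{-1}x=(u,y,z)$, and we put $e=\|u-\bar u\|$ and $Y=\|y\|$. Primes denote the same quantities for $x'$ at level $\sigma'$.

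**Lemma 4.2** *Let Assumption C hold. For $(\sqrt\sigma,\xi)$ in a fixed neighborhood of $(0,\bar\xi)$, the step (23) is well defined and satisfies*

$$e'\le\rho^{-1}\big[\,|\rho-\theta|\,e+C(e^2+Y^2+\sqrt\sigma)\big], \tag{24a}$$

$$Y'\le C\rho^{-1/2}\big[(\rho+e+Y^2)Y+\sqrt\sigma\,\big], \tag{24b}$$

$$\|z'-z\|\le C\big(\alpha\|z\|+Y^2+\sqrt\sigma\big). \tag{24c}$$

*Proof.* Put $H=\nabla^2_\xi\beta$, $p^a=H^{-1}g$ and $p^c=-H^{-1}\nabla_\xi\beta$. Since $D_\tau g=\tau^2g$, the step reads

$$D_{\sqrt\rho}\,\xi'=\xi-\theta p^a+\alpha p^c, \tag{25}$$

with $p^a$ and $p^c$ evaluated at $\tau=\sqrt\sigma$. Both vectors are smooth in $\tau$. We evaluate them at $\tau=0$ instead, which changes the right side by $O(\sqrt\sigma)$.

From (20), $\beta(-\tau,u,y,z)=\beta(\tau,u,-y,z)$, and $\beta(\tau,D_t\xi)=\beta(t\tau,\xi)-\nu\ln t^2$ for $t$ near 1. Hence $\beta_0$ is even in $y$, and differentiation at $t=1$ gives

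$$2u^T\nabla_u\beta_0+y^T\nabla_y\beta_0=-2\nu. \tag{26}$$

Differentiating (26) in $u$ at $y=0$, we get $\nabla^2\phi(u)u=-\nabla\phi(u)$. At $y=0$ the matrix $H$ is block diagonal, so there

$$p^a=(\nabla^2\phi^{-1}g_u,\,0,\,0),\qquad p^c=(u,\,0,\,-\nabla^2\psi^{-1}\nabla\psi).$$

A unit Newton step for $g_u^Tu+\phi(u)$ leads to the point $2u-\nabla^2\phi^{-1}g_u$, which must therefore be $\bar u+O(e^2)$. Also $\nabla\psi(0)=0$. The $u$ and $z$ components of $p^a$ and $p^c$ are even in $y$, and their $y$ components are odd. For general $y$ we thus have

$$p^a_u=2u-\bar u+O(e^2+Y^2),\qquad p^a_z=O(Y^2),$$

$$p^c_u=u+O(Y^2),\qquad p^c_y=O(Y),\qquad p^c_z=O(\|z\|+Y^2).$$

It remains to find $p^a_y$. Differentiating (26) in $y$ gives $2H_{yu}u+H_{yy}y+\nabla_y\beta_0=0$. Evenness gives $\nabla_y\beta_0=H_{yy}y+O(Y^3)$, so $H_{yu}u=-H_{yy}y+O(Y^3)$. The second block row of $Hp^a=g$ is

$$H_{yu}p^a_u+H_{yy}p^a_y+H_{yz}p^a_z=0.$$

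Here $H_{yu}$ and $H_{yz}$ are $O(Y)$, and $p_u^a=u+O(e+Y^2)$. Therefore

$$p^a_y=y+O\big((e+Y^2)Y\big).$$

Substitute these expressions in (25). Apart from the stated errors, the $u$ component is $\rho\bar u+(\rho-\theta)(u-\bar u)$, and the $y$ component is $(1-\theta)y+O(\alpha Y)=O(\rho Y)$. This gives (24). ∎

The relation $p^a_y\approx y$ means that the tangential error shrinks along with the slacks, in contrast to Lemma 3.3. The normal error is controlled by the choice $\sigma'=\sigma^2/(2\sigma-\mu_+)$. This level lies in $(\mu_+,\sigma)$ and gives $\rho=\theta\in[\frac12,1)$, so the term linear in $e$ disappears from (24a). It is the analogue of the half step of [8].

**The schedule.** Given $\delta$, $\mu$ and $\mu_+$, put $\delta_j=\delta^{(7/6)^j}$ and start at level $\sigma=\mu$. For $j=0,1,\dots$, perform the following cycle.

1. *Long step.* Step to the level $\max(\mu_+,\delta_j^{2/5}\sigma)$. If this level is $\mu_+$, take two unit Newton steps for $P(\cdot\,;\mu_+)$ and stop.
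2. *Half step.* From the current level $\sigma$, step to the level $\sigma^2/(2\sigma-\mu_+)$.

**Theorem 4.3** *Let Assumption C hold. There is $\bar\delta\in(0,1)$ with the following property. Let $0<\delta\le\bar\delta$ and $0\le\mu_+<\mu\le\delta^2$, and let $x_0$ be $\delta$-centered for $\mu$. Then all steps of the schedule are well defined and strictly feasible along their whole length.*

*(i) If $\mu_+>0$, the schedule stops at a point that is $(\delta/2)$-centered for $\mu_+$. The number of Newton steps is at most*

$$3+13\ln\left(1+\frac{\ln(\mu/\mu_+)}{\ln(1/\delta^2)}\right).$$

*(ii) If $\mu_+=0$, the iterates converge, $f(x_k)\to0$, and $f(x_{k+2})/f(x_k)\to0$.*

*Proof.* Constants below are independent of $\delta$. By (22), the initial scaled point satisfies $\|\xi-\bar\xi\|\le C_0\delta$. We show by induction that, at the start of cycle $j$,

$$e\le C_0\delta_j,\qquad Y^2\le\delta_j,\qquad\sqrt\sigma\le\delta_j, \tag{27}$$

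and that $\|z\|\le C\delta$ throughout. For small $\bar\delta$, (27) holds when $j=0$.

Assume (27), and consider a step with any ratio $\rho\in[\delta_j^{2/5},1]$. Since $\rho\ge\sqrt{\delta_j}$, Lemma 4.2 gives

$$e'\le C\delta_j^{3/5},\qquad(Y')^2\le C\rho\,\delta_j. \tag{28}$$

If the long step does not reach $\mu_+$, then $\rho=\delta_j^{2/5}$, so $(Y')^2\le C\delta_j^{7/5}$ and $\sqrt{\sigma'}\le\delta_j^{6/5}$. For the half step that follows, Lemma 4.2 gives

$$e''\le C\delta_j^{6/5},\qquad(Y'')^2\le C\delta_j^{7/5},\qquad\sqrt{\sigma''}\le\delta_j^{6/5}.$$

Since $6/5>7/6$, these bounds imply (27) for $j+1$ when $\bar\delta$ is small.

By (24c), each step (23) in cycle $j$ satisfies $\|z'\|\le(1+C\alpha)\|z\|+C\delta_j$. The levels $\sigma_k$ from which these steps start exceed $\mu_+$ and satisfy $\sigma_{k+2}\le\sigma_k/2$. Hence $\sum_k\alpha_k\le\sum_k\mu_+/\sigma_k\le4$. Also $\sum_j\delta_j\le2\delta$. It follows that $\|z\|\le C\delta$, with $C$ independent of the number of steps. The iterates thus stay in the neighborhood of Lemma 4.2, and the induction is complete.

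An intermediate point of a step is itself given by (23), with a larger value of $\rho$. By (28) for long steps, and by (24) with $\rho\ge\frac12$ for half steps, its scaled coordinates are close to $\bar\xi$. It is strictly feasible by Assumption C.

Let $\mu_+>0$. If $J$ cycles are completed without stopping, then

$$\mu_+<\mu\prod_{j<J}\delta_j^{2/5}\le\mu\,\delta^{2((7/6)^J-1)},\qquad\text{so}\qquad(7/6)^J<1+\frac{\ln(\mu/\mu_+)}{\ln(1/\delta^2)}.$$

For the largest such $J$ the schedule takes $2J+3$ steps. The stated count follows because $2/\ln(7/6)<13$.

By (28), the last long step ends within $C\sqrt\delta$ of $\xi(\sqrt{\mu_+})$ in scaled coordinates. Near that point, $g^T\xi+\beta(\sqrt{\mu_+},\xi)$ has a uniformly positive definite Hessian and bounded third derivatives. Newton's method is affine invariant, so the two unit steps stay in this neighborhood and reduce the distance to $C\delta^2$. Now (22) proves (i).

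Let $\mu_+=0$. Then $\alpha=0$, and the increments of $z$ are summable by (24c). Hence $x_k=(\sigma_ku_k,\sqrt{\sigma_k}\,y_k,z_k)$ converges. By (21) and (26), $g_u^T\bar u=\nu$, so $f(x_k)=\sigma_k(\nu+o(1))$. Since $\sigma_{k+2}/\sigma_k\to0$, statement (ii) follows. ∎

Combining the two bounds gives our main result.

**Theorem 4.4** *Let (1) satisfy Assumption A. Fix a sufficiently small $\delta>0$, and let $0<\mu_+<\mu$ with $\mu$ sufficiently small.*

*(i) Let $x_0$ be any point that is $\delta$-centered for $\mu$. Starting from $(x_0,f(x_0)+\mu)$, at most*

$$3+13\ln\big(1+\ln(\mu/\mu_+)\big)$$

*Newton steps for the barrier function of (3) with parameter $\mu_+$ produce a point whose $x$ part is $\delta$-centered for $\mu_+$. If $x_0=x(\mu)$, then $3+13\ln(\ln\mu_+/\ln\mu)$ steps suffice. In each case the step lengths depend only on $\delta$, $\mu$ and $\mu_+$.*

*(ii) Suppose also that Assumption B holds, that $q<n$, and that $\nabla^2f(x^*)\succ0$. There is $\gamma>0$, independent of $\mu$ and $\mu_+$, such that for some such $x_0$ and all $\mu_+\le\gamma\mu$, the same task takes more than $\gamma\mu/\mu_+$ Newton steps for the barrier function of (1), whatever admissible step lengths are used.*

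*Proof.* Part (ii) is Theorem 3.4(i). For (i), note that (3) satisfies Assumption A with multipliers $(\lambda^*,1)$, and hence satisfies Assumption C. Its barrier function is

$$P(x;\mu)+(t-f(x))-\mu\ln(t-f(x)).$$

The distance (5) for (3) is therefore given by

$$\tilde d(x,t;\mu)^2=d(x;\mu)^2+\mu^{-2}\big[t-\mu-f(x(\mu))-\nabla f(x(\mu))^T(x-x(\mu))\big]^2 .$$

At the starting point the bracket is $O(\|x_0-x(\mu)\|^2)$, which is $O(\delta^2\mu)$ by (6). Thus $\tilde d\le2\delta$. Apply Theorem 4.3 with $2\delta$ in place of $\delta$, and use $d\le\tilde d$ at the final point. If $x_0=x(\mu)$, then $\tilde d=0$, and we apply Theorem 4.3 with $\sqrt\mu$ in place of $\delta$. ∎

For semidefinite programs, the shifted barrier used in [3] removes the need for a centered start.

**Corollary 4.5** *Consider a semidefinite program as in Proposition 4.1(b). From every strictly feasible point there are positive step lengths for which primal affine scaling converges to a solution, and the objective values converge two-step Q-superlinearly.*

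*Proof.* Choose $w$ so that the starting point minimizes $g^Tx+B(x)$, where $B=-\ln\det X-w^Tx$. This choice does not affect the affine scaling direction. The strictly convex function $g^Tx+B$ has compact level sets, and $g^Tx$ is bounded below on the feasible set. Hence the central path of $B$ exists for $0<\sigma\le1$. It satisfies $dx/d\sigma=\sigma^{-2}\nabla^2B(x)^{-1}g$.

With $\mu_+=0$, formula (23) is Euler's method for this equation. Sufficiently many equal decrements of the level, from $1$ to $\mu=\bar\delta^2$, therefore lead through strictly feasible points to a point that is $\bar\delta$-centered for $\mu$. From there Theorem 4.3(ii) applies. The limit is feasible and has the optimal objective value. ∎

## 5 Discussion

A linear objective gives the doubly logarithmic bound only with suitable steps. Two common safeguards can destroy the advantage. The first is regularization. By the last statement of Theorem 3.4, adding a fixed multiple $\omega I$ to the Hessian restores the lower bound of order $\mu/\mu_+$, under Assumptions A and B with $q<n$. The second is an exact line search, even if it is used only once.

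**Proposition 5.1** *Let $f$ be linear, let Assumption A hold, and let all active constraints be curved. Suppose that $x'(0)$ and $x''(0)$ are linearly independent. There is $\gamma>0$ such that the following holds for small $\mu$ and $0<\mu_+\le\gamma\mu^4$. If the first step of a run of Newton steps from $x(\mu)$ ends at a stationary point of $P(\cdot\,;\mu_+)$ along the search line, then the run needs more than $\gamma\mu^4/\mu_+$ steps to reach a point that is 1-centered for $\mu_+$.*

*Proof.* Differentiating $g+\mu\nabla B(x(\mu))=0$ gives $\mu^2\nabla^2B\,x'(\mu)=g$. Hence $x_1=x(\mu)-t\,x'(\mu)$ with $t\ge0$. Since $a_i(0)^Tx'(0)=1/\lambda_i^*$, the point with $t=2\mu$ is infeasible. So $t<2\mu$ and $x_1=O(\mu)$.

With $\lambda_i=\mu_+/c_i(x_1)$, stationarity along the line reads

$$q+O(\mu)=\sum_{i\le q}\lambda_i\big(1/\lambda_i^*+O(\mu)\big).$$

Thus $\lambda_i\ge\lambda_i^*/2$ for some $i$, and $s(x_1)\le M\mu_+$ with $M$ fixed. Taylor's theorem gives

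$$x_1=(\mu-t)x'(\mu)-\tfrac12\mu^2x''(0)+O(\mu^3),$$

so $\|x_1\|\ge\mu^2/C$ by linear independence. Now apply Lemma 3.2 with $G=0$, together with (7). ∎

Our lower bounds concern straight steps along the directions (8) for a fixed $\mu_+$. They do not apply to extrapolation, primal-dual directions, or intermediate barrier parameters. Apart from Corollary 4.5 the results are local, and their thresholds depend on the problem. We have not optimized the constant 13. The last example shows that the double logarithm itself cannot be removed from Theorem 4.3.

- **Example:** With $h(y)=y^2/2+y^3/3$, consider the convex problem
$$\min t\quad\text{subject to}\quad s=t-h(y)\ge0,\quad y+\tfrac14\ge0 .$$
It satisfies Assumption A, and $y(\mu)=4\mu+O(\mu^2)$ on the central path. Put $R=-\ln(y+\frac14)$, $\lambda=\mu_+/s$ and $\theta=\alpha/\lambda$. By (9), a Newton step of length $\alpha\ge0$ changes $y$ by
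$$\Delta=-\theta\,\frac{h'+\mu_+R'}{h''+sR''}.$$
Since $h''\ge\frac12$ on the feasible set, admissibility requires $\Delta^2/4<s(1+\alpha-\theta)$.

  Suppose that $\mu_+^{1/6}\le y\le\frac1{10}$. Then $h'+\mu_+R'\ge y$, so $\Delta\le0$. We claim that $y+\Delta\ge y^2/2$.

  If $\lambda\le y/4$, admissibility gives $\theta<1/(1-y/4)$. Because $R'<0<R''$,
$$y+\Delta\ge y-\frac{y+y^2}{(1+2y)(1-y/4)}\ge\frac{y^2}{2}.$$

  If $\lambda>y/4$, then $s<4\mu_+/y$ and $h''+sR''\le2$, so $\theta\le2|\Delta|/y$. Admissibility gives
$$\Delta^2/4<s+\theta\mu_+\le(4+2|\Delta|)\,\mu_+/y .$$
If $|\Delta|\ge y/2$, this would force $|\Delta|<40y^4<y/2$. So $|\Delta|<y/2$, and the claim holds again.

  Start at the central point for a small $\mu$. The claim gives $y_k/2\ge(y_0/2)^{2^k}\ge\mu^{2^k}$, up to and including the first iterate with $y_k<\mu_+^{1/6}$. By (7), every point that is 1-centered for $\mu_+$ has $y<\mu_+^{1/6}$. Every choice of admissible step lengths therefore needs at least
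$$\log_2(\ln\mu_+/\ln\mu)-3$$
Newton steps. This matches the order of Theorem 4.3 with $\delta=\sqrt\mu$.
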